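# Entity Resolution Needs No Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Two peers hold different features of partly the same entities and want to learn a classifier on all the features. They must first link their rows, without knowing which linkage rule suits their data and without a single pair of rows known to match. Existing guarantees for this pipeline depend on the number of linkage mistakes, which the peers cannot observe, or on a model of those mistakes.

We show that independent sampling of the entities suffices. For every distribution, and uniformly over a class of rules, the number of false links is at most about $\sqrt{2UW}$, where $U$ counts unlinked rows and $W$ counts rows with several candidates. The constant is optimal. Consequently, when both tables describe the same $m$ entities, an unsupervised procedure makes at most five times the mistakes of the best rule in a class of VC dimension $d$, plus $O(d\log m)$. For arbitrary overlap, we determine up to absolute constants the minimax number of mistakes and the minimax excess risk of the whole pipeline.

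## 1 Introduction

Federated learning on vertically partitioned data starts with *entity resolution*: deciding which rows of two tables describe the same entity. Nock, Hardy, Henecka, Ivey-Law, Patrini, Smith and Thorne [16] studied how its mistakes propagate to learning. They factor the erroneous permutation into $T$ transpositions and bound its effect on a regularized linear classifier. For mistakes of constant magnitude, their bounds vanish when $T=o(\sqrt m)$. They leave open the case where some rows have no counterpart.

A guarantee of this kind presupposes that someone has made $T$ small. In practice $T$ depends on a choice of fields, similarities and thresholds, and checking that choice seems to require the very correspondence that is missing. We therefore ask:

> *How well can two peers link and learn when the linkage rule must itself be found from the unlinked tables?*

There are reasons for pessimism. Two marginal distributions do not determine their coupling, and Winkler [21] argued that estimating linkage error rates without training data is likely impossible in general.

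The closest positive results use the number of candidates of each row. Blakely and Salmond [2] estimate false links from duplicate links. Dasylva, Goussanou, Ajavon and Abousaleh [6] model the number of candidates as a Bernoulli variable plus a Poisson variable. They obtain asymptotic inference for a fixed rule, assuming a finite mixture and regularity conditions, one of which is that the rule accepts true pairs with probability bounded below. We take the Poisson viewpoint from them. Unsupervised systems also tune rules by rewarding unambiguous links [13, 15], without distribution-free guarantees.

Other theory assumes structure. Recovery or detection of a correspondence has been studied for known joint laws [1, 5, 11] and for unknown linear maps [10, 17, 19, 20]. Chen, Gentile, Kaplan and Koren [4] learn under any distribution from a given candidate graph, even a fairly dense one. Their graph must contain all true pairs and be independent of the sample. A graph computed from noisy shared features generally has neither property.

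**Our contribution —** We assume only that entities are sampled independently from one distribution. Identifiers, features, classes and absence from a table may depend on each other arbitrarily. We obtain:

- (i) an observable bound on the number of false links, with an optimal leading constant, which remains valid when the rule is tuned on the same tables;
- (ii) an unsupervised procedure that competes with the best rule in a class, or with any method that trains a rule on a few labelled pairs;
- (iii) the minimax rates of entity resolution and of the subsequent learning, for every overlap.

To state (iii), suppose there are $p$ features, $k$ shared entities and $u$ rows without counterpart. Suppose one of $e^D$ rules makes $t$ mistakes and leaves $w\le t$ rows with several candidates. The minimax excess risk is of order

$$
\min\left\{1,\ \sqrt{\frac pk}+\frac{t+D+\sqrt{u(w+D)}}{k}\right\}.
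$$

This answers the partial-overlap question of [16] for classification risk. The lower bound uses a construction based on greedy matching, in which a rule whose links are almost all true cannot be told from one whose links are all false.

Section 2 sets up the model. Sections 3 to 5 present (i) to (iii). Section 6 shows that (ii) fails if rules are replaced by the greedy matcher used in [16], and Section 7 concludes. Proofs are in the Appendix.

## 2 Definitions

**Entities and tables —** An *entity* is a pair $(a,b)$ of records, one for peer $\mathsf A$ and one for peer $\mathsf B$. One of the two may be absent. If both are present, the entity is *shared*. We consider two sampling models:

- in the *fixed-size model*, $m\ge2$ entities are i.i.d. from an unknown law;
- in the *Poisson model*, they form a Poisson process with an unknown finite intensity $\mu$.

Each peer lists its records as rows, in an independent uniformly random order. Our upper bounds never use this order, so they also hold after any earlier, even adversarial, linkage.

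Let $M^*$ be the set of true pairs of rows, $K=|M^*|$, and let $K_{\mathsf A}$ be the number of entities present only in $\mathsf A$. The *vertical partition* of [16] is the case where all entities are shared. A set $M$ of pairs makes $T(M)=|M\triangle M^*|$ *mistakes*.

**Linkage rules —** A *rule* is a function $g(a,b)\in\{0,1\}$. Examples include a threshold on the cosine similarity of shared features, with or without agreement of classes, and a Fellegi–Sunter rule [9]. Two rows are *candidates* for each other if $g$ accepts them. They form a *link* if each is the other's only candidate. We write $M_g$ for the set of links and use the following counts.

| Count | Meaning | Observable |
|---|---|---|
| $L_g$ | links | yes |
| $U_g$ | rows of $\mathsf A$ in no link | yes |
| $W_g$ | rows of $\mathsf A$ with at least two candidates | yes |
| $F_g$ | links that are not true pairs | no |
| $T_g$ | mistakes, $T(M_g)$ | no |

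Counting gives

$$
T_g=K-L_g+2F_g,\qquad W_g\le U_g\le K_{\mathsf A}+T_g. \tag{1}
$$

If $g$ rejects $e_-$ true pairs and accepts $e_+$ false pairs, then

$$
T_g\le e_-+2e_+,\qquad W_g\le e_+. \tag{2}
$$

Indeed, an accepted false pair either is a link or prevents at most two true pairs from being links.

**Complexity —** A class $\mathcal G$ of rules has *complexity* $D$ in any of the following cases.

- (a) In the Poisson model, $\mathcal G$ is finite and $D=\ln|\mathcal G|$.
- (b) In the fixed-size model, $\mathcal G$ has VC dimension $d\ge1$ and $D=d\ln m$.
- (c) In the fixed-size model, a fixed training method maps $s\ge1$ pairs of records, each labelled "match" or "non-match", to a rule. The class $\mathcal G$ consists of its outputs over all choices of $s$ pairs of rows and all labellings, and $D=s\ln m$.

Peers who do not know $m$ can use the total number of rows, which lies between $m$ and $2m$. We make the usual measurability assumptions. The letters $c,C,c_0$ denote positive absolute constants.

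**Learning —** The two records of a shared entity contain features $x=(x_{\mathsf A},x_{\mathsf B})\in\mathbb R^p$, at least one for each peer. The record of $\mathsf A$ also contains a class $y\in\{-1,1\}$. The *excess risk* $\mathcal E(f)$ of a classifier $f$ is its error probability on a fresh shared entity, minus the infimum of that probability over affine classifiers.

## 3 Ambiguous rows bound the number of false links

**Theorem 1.** *Let $\mathcal G$ have complexity $D$, let $\varepsilon,\delta\in(0,1)$, and put $\Lambda=C\varepsilon^{-2}\big(D+\ln\frac{2}{\varepsilon\delta}\big)$. For every distribution of the entities, with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$
F_g\le(1+\varepsilon)\sqrt{2\,(U_g+\Lambda)(W_g+\Lambda)}. \tag{3}
$$

(Proof in Appendix A.1.) A row has at most one true partner, whereas its false candidates arrive in a Poisson number. Poisson variables cannot often equal one unless they also sometimes equal zero and two. This is the inequality behind Chao's estimator of unseen species [3]. The proof makes it hold with high probability despite arbitrary overlaps between candidate sets.

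In particular, a simple relation that is nearly a bijection between the tables is nearly the *true* bijection. This is compatible with the non-identifiability of couplings, because tables that share entities contain more information than two independent samples.

No other statistic of the tables can improve the leading term, even on data where the rule is almost always right.

**Proposition 2.** *There is a rule $g$ with the following property in the Poisson model. Let $\Phi$ be any function of the tables such that $\Pr(F_g\le\Phi)\ge1-\delta$ for every intensity. For every $\eta\in(0,1)$ there is an intensity under which, with probability at least $1-\delta-\eta$,*

$$
W_g\ge1/\eta,\qquad \Phi\ge(1-\eta)\sqrt{2U_gW_g},\qquad F_g\le\eta\Phi .
$$

(Proof in Appendix A.4.)

## 4 Unsupervised entity resolution competes with the best rule

Take $\varepsilon=\sqrt2-1$ in Theorem 1, so that $\Lambda=O(D+\ln(2/\delta))$ and the bound reads

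$$
F_g\le\Phi_g:=2\sqrt{(U_g+\Lambda)(W_g+\Lambda)}.
$$

> **Algorithm SELECT.** Find $\hat g\in\mathcal G$ maximizing $L_g-2\Phi_g$. Return $\hat M=M_{\hat g}$ if the maximum is positive, and $\hat M=\emptyset$ otherwise.

**Theorem 3.** *With probability at least $1-\delta$, we have $T(\hat M)\le K$ and*

$$
T(\hat M)\le\min_{g\in\mathcal G}\Big\{T_g+4\sqrt{(K_{\mathsf A}+T_g+\Lambda)(W_g+\Lambda)}\Big\}
\le\min_{g\in\mathcal G}\Big\{5T_g+4\Lambda+6\sqrt{K_{\mathsf A}(W_g+\Lambda)}\Big\}.
$$

*Under vertical partition, this gives $T(\hat M)\le5\min_gT_g+4\Lambda$.*

(Proof in Appendix A.2.) The algorithm does not need to know the overlap. We list four consequences under vertical partition, for fixed $\delta$.

**The parameter of [16] can be certified —** Any completion of $M_{\hat g}$ to a permutation is within $m-L_{\hat g}+\Phi_{\hat g}$ transpositions of the truth. The peers can compute this number.

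**Labelled pairs can be dispensed with —** By case (c), SELECT makes at most five times the mistakes of any training method given the best possible $s$ labelled pairs, plus $O(s\ln m)$.

**Shuffled regression needs no design assumption —** Suppose $b=\phi(a)$, where $\phi$ belongs to a class whose graphs have VC dimension $d$, and suppose the records of $\mathsf B$ are distinct. The graph of $\phi$ makes no mistake. Hence SELECT recovers all but $O(d\ln m)$ pairs, whatever the law of $a$.

**Gaussian alignment needs no knowledge of the covariance —** Let $(a,b)$ be a nondegenerate Gaussian vector in $\mathbb R^p$ with unknown parameters. Suppose its mutual information satisfies $I\ge(1+\eta)\ln m$ for a fixed $\eta>0$. The log-likelihood ratio of a true pair has mean $I$ and variance at most $2I$. Thresholding it at $(1+\eta/2)\ln m$ rejects a true pair with probability $o(1)$ and accepts a false one with probability at most $m^{-1-\eta/2}$. This rule is a quadric, and quadrics have VC dimension $O(p^2)$. By (2), SELECT makes $o(m)$ mistakes when $p^2\ln m=o(m)$. This matches the first-order threshold for known covariance [5].

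## 5 Minimax rates for entity resolution and learning

We use the Poisson model, in which the number of distinct entities is unknown to the peers. For $u\ge0$ and $0\le w\le t$, let $\mathcal P(\mathcal G;k,u,t,w)$ be the set of intensities such that:

- the expected number of shared entities is $k$;
- each table has at most $u$ rows without counterpart, in expectation;
- some $g\in\mathcal G$ has $\mathbb ET_g\le t$ and $\mathbb EW_g\le w$.

**Theorem 4.** *Let $D=\ln J$ for an integer $J$, suppose $k,D\ge c_0$, and put*

$$
R=\min\Big\{k,\ t+D+\sqrt{u(w+D)}\Big\},\qquad
E=\min\Big\{1,\ \sqrt{p/k}+R/k\Big\}.
$$

*(i) For every class $\mathcal G$ of $J$ rules and every $\mu\in\mathcal P(\mathcal G;k,u,t,w)$, run SELECT with $\delta=10^{-3}$. Let $\hat f$ be an affine classifier with fewest errors on $\hat M$. With probability at least $0.99$, $T(\hat M)\le CR$ and $\mathcal E(\hat f)\le CE$.*

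*(ii) There is a class $\mathcal G$ of $J$ rules for which the following holds, even if both peers know the classes. Every entity resolution algorithm makes at least $cR$ mistakes with probability at least $0.1$, for some $\mu\in\mathcal P(\mathcal G;k,u,t,w)$. Every learner has excess risk at least $cE$ with probability at least $0.1$, for some such $\mu$.*

(Proof in Appendix A.5.) The learner in (ii) sees both tables and need not link them. So linking first and learning afterwards is minimax optimal. Giving the classes to both peers, which helps in the experiments of [16], does not change the worst-case rate.

The theorem also identifies a threshold for overlap. Suppose the tables have about $m$ rows each, $k\le m/2$, $D\le m$, and one of the rules is *perfect*. If the peers know which one, $k\gg p$ suffices for learning. If they do not, the minimax excess risk vanishes exactly when, in addition,

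$$
k\gg\sqrt{mD}.
$$

## 6 Greedy matching cannot be tuned without ground truth

A rule leaves doubtful rows unlinked, and Theorem 1 draws its evidence from those rows. The routine GREEDY used in [16] instead links the closest remaining pair until no row is left. One might hope to select its distance function as well as we select rules. This is impossible in general.

**Theorem 5.** *For all large $m$ there is a family of at most $m^C$ distance functions on pairs of records with the following property. For every algorithm there is a vertically partitioned law such that, on $m$ entities:*

- *GREEDY, with one fixed member of the family, returns exactly $M^*$ with probability at least $0.99$;*
- *the algorithm makes at least $m/3$ mistakes with probability at least $1/3$.*

(Proof in Appendix A.6. A distance function here is any nonnegative dissimilarity.) With $m^C$ rules of which one is perfect, the VC dimension is $O(\ln m)$, and Theorem 3 gives $O(\ln^2m)$ mistakes.

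## 7 Discussion and conclusion

Nock et al. [16] showed that few linkage mistakes do little harm. Our results show when few mistakes can be achieved and certified from the tables alone:

> *If some simple rule resolves the entities well and the tables overlap enough, the peers can find one that does nearly as well, without ever seeing a true pair.*

They also reconcile the pessimism of [21] with the methods of [2, 6]. Without a model, the fraction of false links cannot in general be estimated (Lemma 10), but it can be bounded from above.

Several limitations remain. We assume that no entity appears twice in one table. We have not optimized the constant in $\Lambda$, which is large. For VC classes, our upper and lower bounds differ by the factor $\ln m$ in $D$. SELECT is an exhaustive search: it takes polynomial time for a similarity threshold or for linear rules of fixed dimension, but we give no efficient algorithm when the dimension grows. Finally, the privacy question of [16] is not addressed. It may help there that SELECT needs only three counts per rule.

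## Appendix: table of contents

- A.1 Proof of Theorem 1
- A.2 Proof of Theorem 3
- A.3 Helper lemmas for the lower bounds
- A.4 Proof of Proposition 2
- A.5 Proof of Theorem 4
- A.6 Proof of Theorem 5

### A.1 Proof of Theorem 1

We treat independent Poisson variables first, then a single rule, then a class.

**Lemma 6.** *Among finitely many independent Poisson variables, let $N_j$ be the number that equal $j$. For $h>0$, with probability at least $1-3e^{-h}$,*

$$
N_1\le\sqrt2\,\big(\sqrt{N_0}+3\sqrt h\big)\big(\sqrt{N_2}+3\sqrt h\big).
$$

*Proof.* Let the means be $\lambda_i$ and put $\nu_j=\mathbb EN_j$. By Cauchy–Schwarz, $\nu_1=\sum_i\lambda_ie^{-\lambda_i}\le\sqrt{2\nu_0\nu_2}$.

Each $N_j$ is a sum of independent indicators. By the Bernstein and Chernoff inequalities, each of the following three bounds fails with probability at most $e^{-h}$:

$$
N_1\le\nu_1+\sqrt{2\nu_1h}+h,\qquad N_j\ge\nu_j-\sqrt{2\nu_jh}\quad(j=0,2).
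$$

Since $\sqrt{2\nu_1}\le\sqrt{\nu_0}+\sqrt{\nu_2}$, the first gives $N_1\le\sqrt2(\sqrt{\nu_0}+\sqrt h)(\sqrt{\nu_2}+\sqrt h)$. The other two give $\sqrt{\nu_j}\le\sqrt{N_j}+\sqrt{2h}$. ∎

**Lemma 7.** *Put $q=\lceil16/\varepsilon\rceil$ and $\Lambda_0(\delta)=\frac92q^2\ln(6q/\delta)$. In the Poisson model, a fixed rule satisfies (3) with $\Lambda=\Lambda_0(\delta)$, with probability at least $1-\delta$.*

*Proof.* Drop the subscript $g$ and put $h=\ln(6q/\delta)$. Colour the entities independently and uniformly with $q$ colours. Rows inherit the colour of their entity.

Call a row of $\mathsf A$ *exposed* if it has no true partner or if the rule rejects its true pair. This depends only on its own entity. Fix a colour and list its exposed rows. For each row $i$ in the list, let $X_i$ count the rows of $\mathsf B$ *of other colours* whose first candidate in the list is $i$.

Given the entities of the fixed colour, the remaining entities form an independent Poisson process. The $X_i$ count its points in disjoint sets, so they are conditionally independent Poisson variables.

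Apply Lemma 6 to each colour, and let $N_j$ now be the total number of exposed rows with $X_i=j$. Sum over colours, using Cauchy–Schwarz and the triangle inequality in $\mathbb R^q$. With probability at least $1-3qe^{-h}=1-\delta/2$,

$$
N_1\le\sqrt2\,(\sqrt{N_0}+\beta)(\sqrt{N_2}+\beta),\qquad\beta=3\sqrt{qh}. \tag{4}
$$

Let $F'$ count the false links whose two rows have the same colour. We relate the $N_j$ to our counts.

- The $\mathsf A$-row $i$ of a false link is exposed. If the two colours differ, then $X_i=1$, because the two rows are each other's only candidates. Hence $N_1\ge F-F'$.
- An exposed row is in no true link. If $X_i=0$, it is therefore unlinked or in a false link of one colour. Hence $N_0\le U+F'$.
- A row with $X_i=2$ has at least two candidates. Hence $N_2\le W$.

Put $\eta=2/q\le\varepsilon/8$, and consider the inequality

$$
(1-\eta)F\le\sqrt2\,\big(\sqrt{U+\eta F}+\beta\big)\big(\sqrt W+\beta\big), \tag{5}
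$$

which does not involve the colouring. Given the sample, $F'$ has mean $F/q$, so $F'\le\eta F$ with probability at least $1/2$. If this happens and (5) fails, then (4) fails. Thus (5) fails with probability at most $\delta$.

It remains to simplify (5). For $v\ge0$ we have $(\sqrt v+\beta)^2\le(1+\eta)(v+\beta^2/\eta)$, and $\beta^2/\eta=\Lambda_0$. Put $S=\sqrt{2(U+\Lambda_0)(W+\Lambda_0)}$ and $\rho=(1+\eta)/(1-\eta)$. Since $W\le U$, we have $W+\Lambda_0\le S$. Squaring (5) gives

$$
F^2\le\rho^2S^2+2\rho^2\eta SF.
$$

Therefore $F\le(\rho+2\rho^2\eta)S\le(1+6\eta)S\le(1+\varepsilon)S$. ∎

**Case (a).** Apply Lemma 7 with $\delta/|\mathcal G|$ and take a union bound.

For the other cases, note that a Poisson variable of mean $m$ equals $m$ with probability at least $1/(e\sqrt m)$. So, on $m$ i.i.d. entities from any law, a fixed rule violates (3) with $\Lambda=\Lambda_0(\delta')$ with probability at most $e\sqrt m\,\delta'$.

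**Case (b).** We use a large auxiliary sample, as in [7]. Draw $m^2$ i.i.d. entities, then draw $m$ of them uniformly with replacement.

Given the large sample, the small one is i.i.d. from its empirical law. By Sauer's lemma, $\mathcal G$ has at most $(m^4+1)^d$ restrictions to pairs of records of the large sample. Some rule thus violates (3) on the small sample with probability at most $(m^4+1)^de\sqrt m\,\delta'$.

With probability at least $1/2$, the $m$ indices are distinct. Conditionally on this event, the small sample is i.i.d. from the original law. The failure probability in the fixed-size model is therefore at most $2(m^4+1)^de\sqrt m\,\delta'$. Choose $\delta'$ to make this equal to $\delta$.

**Case (c).** We argue as for sample compression [14]. There are at most $(2m^2)^s$ choices of entity indices and labels. Fix one and condition on the at most $2s$ entities involved, discarding the choice if a required record is absent. The rule is then fixed, and the other entities are i.i.d.

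Let $F^\circ,U^\circ,W^\circ$ be the counts on those other entities. A link that loses neither of its rows remains a link, so

$$
F\le F^\circ+4s,\qquad U^\circ\le U+2s,\qquad W^\circ\le W.
$$

For nonnegative numbers, $\sqrt{vv'}+z\le\sqrt{(v+z)(v'+z)}$. Hence (3) for the reduced sample with $\Lambda_0(\delta')$ implies (3) for the full sample with $\Lambda_0(\delta')+6s$. Take $\delta'=\delta/((2m^2)^se\sqrt m)$.

In all three cases, the resulting parameter is at most the stated $\Lambda$. ∎

### A.2 Proof of Theorem 3

Work on the event of Theorem 1. By (1) and the definition of $\hat M$,

$$
T(\hat M)\le K-\max\Big\{0,\ \max_g(L_g-2\Phi_g)\Big\}.
$$

This is at most $K$. For every $g$ it is also at most $K-L_g+2\Phi_g\le T_g+2\Phi_g$. Substituting $U_g\le K_{\mathsf A}+T_g$ proves the first inequality.

By (1), $W_g-T_g\le\min\{K_{\mathsf A},W_g\}\le\sqrt{K_{\mathsf A}W_g}$. The second inequality now follows from

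$$
\sqrt{(K_{\mathsf A}+T_g+\Lambda)(W_g+\Lambda)}
\le\sqrt{K_{\mathsf A}(W_g+\Lambda)}+\frac{T_g+W_g}2+\Lambda
\le\frac32\sqrt{K_{\mathsf A}(W_g+\Lambda)}+T_g+\Lambda. \qquad∎
$$

### A.3 Helper lemmas for the lower bounds

In our constructions, a record has $J$ *fields* besides its features and class. Each field is a finite set of *tokens* from $[0,1]$. The rule $g_\ell$ accepts two records if their $\ell$-th fields intersect, and $\mathcal G=\{g_1,\dots,g_J\}$.

It is easier to specify the candidate graphs directly. A *graph model* is defined as follows.

- Entities form a Poisson process. The *mass* of a set of entities is its expected size.
- Each entity has one of finitely many *types*, which determines its features, its class and the tables where it appears. It also has a hidden real *mark*.
- Given the entities, each pair of rows is an edge in each field, independently. For a true pair, the probability depends on the field and the type. For a false pair, it depends on the field and on the two types and marks.

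The *observation* consists of the shuffled rows, without tokens, and the $J$ graphs.

**Lemma 8 (encoding).** *Given finitely many graph models and $\eta>0$, each model has a random intensity $\mu$ on token records with the following properties.*

1. *Every type has the same mass as in the model, and every $g_\ell$ has the same value of $\mathbb Ee_-$.*
2. *Averaged over $\mu$, the value of $\mathbb Ee_+$ for $g_\ell$ is at most its value in the model.*
3. *The model can be coupled with a sample from the random $\mu$ so that, except with probability $\eta$, they have the same rows, true pairs and graphs, and the tables are obtained from the observation by a randomized map common to all the models.*

*Proof.* For each type, draw $N$ *prototypes* with independent marks from that type's law. For each field and each ordered pair of distinct prototypes, create a uniform token with the prescribed edge probability. Put it in that field of the $\mathsf A$-record of the first prototype and of the $\mathsf B$-record of the second. These random choices determine $\mu$ as follows.

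An entity of a given type copies the tokens of a uniformly chosen prototype of that type. In each field, with the probability prescribed for true pairs, it adds one fresh token to both of its records. It then pads each field of each record with fresh private tokens, up to a size common to all the models.

Property 1 is immediate. Two entities with the same prototype are not joined by an edge, which gives property 2.

With probability tending to one as $N\to\infty$, no prototype is used twice. Given the types and any such choice of prototypes, the marks and edges have the law of the model. Each edge then has its own token, every other token occurs once, and all token values are independent and uniform. This describes the common map in property 3. ∎

**Lemma 9 (hiding a field).** *Let $Z$ be random, and let $Q_Z,R_Z$ be laws with $\mathbb E\,\mathrm{KL}(Q_Z\|R_Z)\le H$. Given $Z$, draw $J\ge2$ independent coordinates in one of two ways: all from $R_Z$, or a uniformly chosen one from $Q_Z$ and the others from $R_Z$. The two joint laws of $Z$ and the coordinates have total variation distance at most*

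$$
\frac{2(H+1)}{\ln J}+J^{-1/4}.
$$

*Proof.* Fix $Z$ and let $\chi=dQ_Z/dR_Z$. The likelihood ratio is the average of $\chi$ over the coordinates. Split $\chi$ according to whether $\chi\le\sqrt J$. Under $R_Z^{\otimes J}$, the average of the small parts has variance at most $J^{-1/2}$, and the average of the large parts has mean $Q_Z(\chi>\sqrt J)$. So the conditional distance is at most $J^{-1/4}+Q_Z(\chi>\sqrt J)$.

Since $v\ln(1/v)\le1$, we have $\mathbb E_{Q_Z}\max\{\ln\chi,0\}\le\mathrm{KL}(Q_Z\|R_Z)+1$. Apply Markov's inequality and average over $Z$. ∎

The next lemma plants true pairs in a random graph while barely changing its law, in the spirit of quiet planting [12]. The planted pairs imitate the output of random greedy matching, whose evolution is classical [8].

Fix $n,\lambda>0$. Put $\theta=\lambda/n$ and $\xi(r)=n/(1+\lambda r)$, so that $\xi'=-\theta\xi^2$. Consider two graph models with one field.

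- **Null model.** No entity is shared, and each table has mass $n$. Each pair is an edge with probability $1-e^{-\theta}$.
- **Planted model.** Shared entities have marks $\tau\in[0,1)$ with intensity $\theta\xi(\tau)^2d\tau$, hence total mass $\kappa=n\lambda/(1+\lambda)$. Each table also has unshared entities of mass $\xi(1)=n-\kappa$, all with mark $1$. True pairs are edges. A false pair with marks $\tau,\tau'$ is an edge with probability $1-e^{-\theta(1-\min\{\tau,\tau'\})}$.

**Lemma 10 (greedy planting).** *The KL divergence of the planted observation from the null observation is at most $\lambda^2$. In the planted model, $e_-=0$ and $\mathbb Ee_+\le2n\lambda^2$.*

*Proof.* In the planted model, a false pair can be an edge only if one of its rows belongs to a shared entity. Its probability is then at most $\theta$. So $\mathbb Ee_+\le2\kappa n\theta\le2n\lambda^2$.

Generate the null graph by giving each pair an independent exponential clock of rate $\theta$, and keeping the pairs whose clock is below $1$. Run greedy matching on these edges in increasing order of clocks. Mark each row by the time at which it is matched, or by $1$ if it is never matched. Let $\omega$ consist of the table sizes $n_{\mathsf A},n_{\mathsf B}$, the matching and the marks.

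Up to null events, greedy returns a given $\omega$ exactly when the matched pairs have the specified clocks and every other clock exceeds the smaller mark of its two rows. By memorylessness, given $\omega$, those other pairs are independent edges with the *planted* probabilities. It thus suffices to compare the laws of $\omega$, where in the planted model $\omega$ is formed from the true matching and the marks.

Let $X_r$ and $Y_r$ count the rows of $\mathsf A$ and $\mathsf B$ with mark greater than $r$. The sum of $\min\{\tau,\tau'\}$ over all pairs is $\int_0^1X_rY_r\,dr$. For an $\omega$ with $j$ matched pairs, the null and planted densities are respectively

$$
\frac{e^{-2n}\,n^{n_{\mathsf A}+n_{\mathsf B}}\,\theta^j}{n_{\mathsf A}!\,n_{\mathsf B}!}\exp\Big(-\theta\int_0^1X_rY_r\,dr\Big)
\quad\text{and}\quad
\frac{e^{-n-\xi(1)}\,\theta^j}{n_{\mathsf A}!\,n_{\mathsf B}!}\prod_{\text{rows}}\xi(\tau).
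$$

We have $n-\xi(1)=\theta\int_0^1\xi^2$ and $\ln(\xi(\tau)/n)=-\theta\int_0^\tau\xi$. So the logarithm of the second density over the first is

$$
\theta\int_0^1\big(X_r-\xi(r)\big)\big(Y_r-\xi(r)\big)\,dr .
$$

In the planted model, $X_r$ and $Y_r$ have mean $\xi(r)$ and covariance $\xi(r)-\xi(1)\le n\lambda$. The expectation of the last display is thus at most $\theta n\lambda=\lambda^2$. ∎

### A.4 Proof of Proposition 2

Take $J=1$ and $g=g_1$. Let $\lambda\to0$ with $n\lambda^2\to\infty$, and encode the two models of Lemma 10 with error $o(1)$.

In the null model, the following equivalences hold in probability. Both table sizes are $\sim n$, and the number of edges is $\sim n\lambda$. The expected number of edges that touch another edge is $O(n\lambda^2)$, so $F_g=L_g\sim n\lambda$ and $U_g\sim n$. Given the table sizes, $W_g$ is binomial with mean $\sim n\lambda^2/2\to\infty$. Hence $\sqrt{2U_gW_g}\sim n\lambda$.

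By the validity of $\Phi$, the event

$$
W_g\ge1/\eta\quad\text{and}\quad\Phi\ge(1-\eta)\max\big\{n\lambda,\sqrt{2U_gW_g}\big\}
$$

has probability at least $1-\delta-o(1)$. It depends only on the tables. By Lemma 10 and Pinsker's inequality, the same lower bound holds in the planted model. There $F_g\le e_+$, whose mean is $o(n\lambda)$. Averaging over the random intensity yields one intensity with the required property. ∎

### A.5 Proof of Theorem 4

#### Upper bound

Let $g$ be the rule in the definition of $\mathcal P$. By Markov's and Chebyshev's inequalities, with probability at least $0.995$,

$$
T_g\le1000t,\qquad W_g\le1000w,\qquad K_{\mathsf A}\le1000u,\qquad k/2\le K\le2k.
$$

Since $\Lambda=O(D)$, Theorem 3 then gives $T(\hat M)\le CR$, except with probability $10^{-3}$.

Given $K$, the shared entities are i.i.d. Affine classifiers have VC dimension $p+1$. So, except with probability $10^{-3}$, all their error rates on $M^*$ are within $C\sqrt{p/K}$ of their risks [18, Theorem 6.8]. The numbers of errors of any classifier on $\hat M$ and on $M^*$ differ by at most $T(\hat M)$. Hence $\mathcal E(\hat f)\le2C\sqrt{p/K}+2T(\hat M)/K$, which proves (i).

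#### Lower bound: reduction to testing

Call an entity *easy* if it is shared, its true pair is an edge in every field, and its rows are in no other edge. Easy rows carry a visible flag.

From $N$ i.i.d. examples, every learner has excess risk at least $c\min\{1,\sqrt{p/N}\}$ with probability at least $1/8$, for some distribution [18, Section 28.2]. Tables of easy entities of mass $k$ can be simulated from $\lceil2k\rceil$ examples, except with probability $1/k$. This gives the term $\min\{1,\sqrt{p/k}\}$.

For the term $R$, we use one binary feature per peer and set the others to zero. Both records contain the class. A graph model has *signal* $\sigma\kappa$, where $\sigma=\pm1$, if its shared entities satisfy two conditions:

- at $x=(1,1)$, the positive mass minus the negative mass is $\sigma\kappa$, and the total mass is at most $100\kappa$;
- at each of the other three points, the negative mass is at least the positive mass.

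The model is *admissible* if its shared mass is $k$, the unshared mass of each table is at most $u$, and some field satisfies

$$
\mathbb Ee_-+200\,\mathbb Ee_+\le t,\qquad100\,\mathbb Ee_+\le w .
$$

By Lemma 8, (2) and Markov's inequality, the intensity encoding an admissible model belongs to $\mathcal P$ with probability at least $0.99$.

**Lemma 11.** *Let $\kappa$ exceed a suitable absolute constant. Suppose that, for each $\sigma=\pm1$, there is a finite mixture of admissible models with signal $\sigma\kappa$, and that the two observations have total variation distance at most $1/2$. Then every algorithm has $T\ge\kappa/2$ with probability at least $0.2$ for some $\mu\in\mathcal P$. Every learner has $\mathcal E\ge\kappa/k$ with probability at least $0.2$ for some $\mu\in\mathcal P$.*

*Proof.* For uniform $\sigma$, every test of $\sigma$ from the observation errs with probability at least $1/4$.

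The classifier that predicts $\sigma$ at $(1,1)$ and $-1$ elsewhere is affine and Bayes optimal. A classifier with excess risk below $\kappa/k$ must therefore predict $\sigma$ at $(1,1)$, and so provides a correct test.

For a set $M$ of pairs, let $\Psi(M)=\sum_My\,\mathbf 1\{x=(1,1)\}$, with $y$ read from the $\mathsf A$-row. The variable $\Psi(M^*)$ has mean $\sigma\kappa$ and variance at most $100\kappa$. So $\sigma\Psi(M^*)\ge\kappa/2$ with probability at least $0.99$. In that event, $T(M)<\kappa/2$ implies that $\Psi(M)$ has sign $\sigma$.

Subtract from $1/4$ the probability $0.01$ that this event fails, $0.01$ for the encoding error, and $0.01$ for $\mu\notin\mathcal P$. Averaging over $\mu$ finishes the proof. ∎

#### Lower bound: four constructions

Let $V$ be the largest of

$$
\min\{k,t\},\quad\min\{k,D\},\quad\min\{k,\sqrt{uw}\},\quad\min\{k,\sqrt{uD}\},
$$

with ties resolved in favour of the earlier term. Then $V\ge R/4$ and $V\ge c_0$. In the third case $w\le u$, since otherwise $\sqrt{uw}\le w\le t$. In the fourth case $D\le u$, for the same reason. So $V\le u$ in both of these cases.

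In each case we apply Lemma 11 with $\kappa$ of order $V$. We fix a small absolute constant $\alpha>0$ first, and then take $c_0$ large. We always add easy entities with $x=(0,0)$ and $y=-1$ to bring the shared mass up to $k$. They are independent of the rest and have the same law for both signs, so we leave them out of the computations.

**Case 1: $V=\min\{k,t\}$.** Take shared entities of mass $n=V$, with no edges. Their features and classes have the following probabilities, multiplied by $45$.

| | $(1,1)$ | $(1,0)$ | $(0,1)$ | $(0,0)$ |
|---|---|---|---|---|
| $y=+1$ | $4+\sigma/10$ | $2-\sigma/10$ | $2-\sigma/10$ | $1+\sigma/10$ |
| $y=-1$ | $4$ | $8$ | $8$ | $16$ |

The model is admissible and has $\kappa=n/450$. We compare it with the reference law given by $\sigma=0$, using the second moment computation of [1].

Only the positive rows matter. Condition on their number $N$. Under the reference law, their features are independent Bernoulli$(2/3)$ variables. Let $\varphi$ standardize such a variable. A positive entity has relative density $1+\rho\varphi(x_{\mathsf A})\varphi(x_{\mathsf B})$, where $\rho=\sigma/20$. Averaging over the shuffle, the likelihood ratio is

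$$
\sum_{j=0}^N\rho^j\binom Nj^{-1}S_j^{\mathsf A}S_j^{\mathsf B},
$$

where $S_j^{\mathsf A}$ and $S_j^{\mathsf B}$ are the $j$-th elementary symmetric polynomials in the standardized features of each table. The terms are orthogonal, and $\mathbb E(S_j^{\mathsf A})^2=\mathbb E(S_j^{\mathsf B})^2=\binom Nj$. The $\chi^2$ divergence is therefore $\sum_{j=1}^N\rho^{2j}\le1/399$. Each sign is within total variation distance $0.03$ of the reference.

**Case 2: $V=\min\{k,D\}$.** Use the same entities with $n=\alpha V$. In one uniformly chosen field, the edges are exactly the true pairs, which makes the model admissible. In the other fields, every pair, true or false, is an edge with probability $1/n$.

Let $Z$ consist of the features and classes of the rows, and let $N$ be the number of entities. Given $Z$, the law of the true matching is invariant under permutations of $\mathsf B$-rows with equal feature and class. There are four such groups, so each matching has probability at most $4^N/N!$. A noise field equals a given perfect matching with probability at least $n^{-N}e^{-2N^2/n}$.

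The log-likelihood ratio is thus at most $4n+2N^2/n$, which has mean $6n+2$. By Lemma 9, the observation is within $0.1$ of one in which all fields are noise. The latter is a randomized function of $Z$, so by Case 1 it is within $0.03$ of a law that does not depend on $\sigma$.

**Common setting for Cases 3 and 4.** Put $n=u/2$, $\lambda=\alpha V/u\le\alpha$ and $\kappa=n\lambda/(1+\lambda)$. Then

$$
\alpha V/4\le\kappa\le k,\qquad n\lambda^2=\alpha^2V^2/(2u).
$$

All rows have feature $1$. Each class is assigned its own $\lfloor J/2\rfloor$ fields. Its rows have edges only among themselves, and only in those fields. Under the reference law, no entity is shared and each class has mass $n$ in each table. The model with sign $\sigma$ modifies only class $\sigma$, giving it shared mass $\kappa$ and unshared mass $n-\kappa$ in each table. Its signal is $\sigma\kappa$.

**Case 3: $V=\min\{k,\sqrt{uw}\}$.** Each class uses only one of its fields. Under the reference law, both classes follow the null model of Lemma 10. Under sign $\sigma$, class $\sigma$ follows the planted model. Its field has $e_-=0$ and $\mathbb Ee_+\le2n\lambda^2\le\alpha^2w$, so the model is admissible. By Lemma 10 and Pinsker's inequality, it is within $\lambda\le\alpha$ of the reference.

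**Case 4: $V=\min\{k,\sqrt{uD}\}$.** Put $\vartheta=\kappa/n^2$. Under the reference law, each pair within a class is an edge with probability $\vartheta/(1+\vartheta)$, in each field of that class. Under sign $\sigma$ we keep these probabilities, except in one uniformly chosen field of class $\sigma$, whose edges are exactly the true pairs. The model is admissible.

Let $Z=(n_{\mathsf A},n_{\mathsf B})$ be the numbers of rows of class $\sigma$. Consider the event that $Z$ takes a given value and the chosen field is a given matching with $j$ edges. Under sign $\sigma$ and under the reference, its probabilities are respectively

$$
\frac{e^{-2n+\kappa}\,\kappa^j\,(n-\kappa)^{n_{\mathsf A}+n_{\mathsf B}-2j}}{n_{\mathsf A}!\,n_{\mathsf B}!}
\quad\text{and}\quad
\frac{e^{-2n}\,n^{n_{\mathsf A}+n_{\mathsf B}}\,\vartheta^j}{n_{\mathsf A}!\,n_{\mathsf B}!\,(1+\vartheta)^{n_{\mathsf A}n_{\mathsf B}}}.
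$$

The logarithm of their ratio is at most $\kappa-\frac\kappa n(n_{\mathsf A}+n_{\mathsf B}-2j)+\vartheta n_{\mathsf A}n_{\mathsf B}$. Under sign $\sigma$, this has mean

$$
\kappa-\frac{2\kappa(n-\kappa)}n+\vartheta(n^2+\kappa)=\frac{2\kappa^2}n+\frac{\kappa^2}{n^2}\le3n\lambda^2\le2\alpha^2D.
$$

By the chain rule, the same bound holds for the average conditional divergence given $Z$. Lemma 9, applied to the $\lfloor J/2\rfloor$ fields, replaces the chosen field by noise at a cost of at most $0.1$ in total variation. The two laws of $Z$ are those of the table sizes in Lemma 10, so they are within $\lambda\le\alpha$ of each other.

In every case, both signs are within $1/4$ of a common law. Lemma 11 gives the lower bounds $cR$ and $cR/k$. Together with the term $\min\{1,\sqrt{p/k}\}$, this proves (ii). ∎

### A.6 Proof of Theorem 5

Let $\xi(r)=1/\big((1+1/m)e^r-1\big)$, so that $\xi(0)=m$ and $\xi'=-\xi^2-\xi$. Give the $m$ entities i.i.d. marks with $\Pr(\tau>r)=\xi(r)/m$. We use two kinds of fields.

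- In a *planted* field, the true pair of entity $i$ has distance $\tau_i$. A false pair $(i,j)$ has distance $\min\{\tau_i,\tau_j\}$ plus an independent standard exponential variable. The closest remaining pair is always true, so GREEDY returns $M^*$.
- In a *noise* field, all distances are independent standard exponentials.

**The divergence is logarithmic.** Let $\omega$ be the greedy matching together with its distances, and let $X_r$ count those distances that exceed $r$. As in Lemma 10, the other distances have the same conditional law given $\omega$ in both kinds of field. After shuffling, the planted and noise densities of $\omega$ are

$$
\frac1{m!}\prod_i\frac{\xi(\tau_i)^2+\xi(\tau_i)}m
\quad\text{and}\quad
\exp\Big(-\int_0^\infty X_r^2\,dr\Big).
$$

In a planted field, $\xi(\tau_i)$ is uniform on $(0,m)$ and $\mathbb EX_r^2\le\xi(r)^2+\xi(r)=-\xi'(r)$. So the KL divergence is at most

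$$
\int_0^m\ln\frac{v(v+1)}m\,dv-\ln m!+m=(m+1)\ln(m+1)-m-\ln m!\le\ln(m+1).
$$

**Recovery would reveal the planted field.** Take $J=2m^{100}$ fields and split them into two halves. Choose a half uniformly, and plant one uniformly chosen field in it. By Lemma 9, for large $m$, the observation under either half is within $0.1$ of pure noise. Every test of the half therefore errs with probability at least $0.4$.

The greedy matching of a noise field is uniform and independent of $M^*$. The probability that any of them shares at least $2m/3$ pairs with $M^*$ is at most $J/\lceil2m/3\rceil!=o(1)$. Outside this event, a set $M$ with $T(M)<m/3$ identifies the planted field: it is the only field whose greedy matching has symmetric difference less than $m/3$ with $M$. Hence $T(M)\ge m/3$ with probability at least $0.4-o(1)$.

**Encoding as i.i.d. records.** Draw $N$ prototypes, with marks and distances generated as above from the same function $\xi$. For each field and each ordered pair of prototypes, equal or not, create a uniform token. Put it in the $\mathsf A$-record of the first and the $\mathsf B$-record of the second. Attach to its two copies numbers that are each uniform on $[0,1)$ and whose sum modulo $1$ is $e^{-\text{distance}}$. The $\ell$-th distance function finds the common token in field $\ell$ and decodes this sum. These functions do not depend on the random choices.

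Let the law of an entity be uniform on the prototypes. Except with probability $m^2/N$, no prototype is drawn twice. In that event GREEDY is exact on the planted field. Moreover, all tokens and all unpaired numbers are independent and uniform, so the tables are a fixed randomized function of the distance matrices. Take $N$ large and average over the random law to conclude. ∎
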